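# Randomization as a Substitute for Commitment in Large Random Sender-Receiver Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much is commitment worth to Sender for typical preferences? We study finite Sender-Receiver games and weigh sets of preferences by Lebesgue measure. Kamenica and Lin show that, with many states and $|A|$ actions, commitment has positive value for all but about a $1/|A|^{|A|}$ share of preferences. We determine the size of that value. Suppose there are at least sixteen actions and two states, and the prior probabilities are within a fixed factor of one another. As the number of states, of actions, or of both grows, an exact cheap-talk equilibrium gives Sender nearly his ideal payoff for a share of preferences tending to one. The value of commitment therefore vanishes. With two or three actions, this conclusion is false. Randomization is essential: for over 99% of preferences, no partitional equilibrium induces more than four actions. We also answer an open question of Kamenica and Lin. As the number of actions grows, the share of preferences for which commitment has exactly zero value tends to zero, uniformly over priors and over state spaces with at least two states.

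*Keywords:* Bayesian persuasion; cheap talk; random games

*JEL Codes:* C72, D82, D83

## 1 Introduction

Commitment is costly to acquire, so a Sender would like to know what it is worth. Kamenica and Lin (2025), henceforth KL, characterize when it is worth anything at all: in generic finite games, exactly when the committed Sender gains from randomizing. They also compute how common this is. With many states, cheap talk matches Bayesian persuasion for only about a $1/|A|^{|A|}$ share of preferences. It is natural to conclude that commitment nearly always matters once there are more than a few actions.

This paper asks about magnitudes under the same measure, and reaches the opposite conclusion. Suppose there are at least sixteen actions and two states, and the prior is within a fixed factor of uniform. If the game is large in either dimension, then for almost all preferences Sender can come close to his *ideal* payoff through cheap talk (Theorem 1). No institution could give him much more. The equilibrium is exact, and involves one message, one decision, and no mediator.

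The result depends on randomization. In partitional equilibria, Receiver typically uses only a handful of actions, however many she has. With commitment, a fixed action set and many states, a partition is nearly ideal (Theorem 2). Sender thus needs commitment or randomization, and either will do.

Some lower bound on the number of actions is necessary. With two or three actions and many states, commitment has nearly zero value about as often as it has exactly zero value (Theorem 3). We do not know what happens with four to fifteen actions.

Finally, KL ask whether commitment almost always has positive value if the number of actions grows before, or together with, the number of states. It does, provided there are at least two states (Theorem 4).

### Illustrative example

A school grades a student, and an employer then places her in one of $|A|$ jobs. There are very many equally likely kinds of student. Each party's payoff from each job, for each kind, is an independent uniform draw from $[0,1]$. These payoffs are commonly known, but only the school observes the student's kind.

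With two jobs, the school's ideal payoff is about $2/3$, and commitment nearly delivers it. Without commitment, if grades have any influence, the school always picks the grade that best promotes its favorite job. The employer goes along for a quarter of preferences. For the rest, the school gets about $1/2$, so commitment is worth $1/6$.

With sixteen jobs, the ideal payoff is about $16/17$. The employer is willing to follow the school's wishes for only a $16^{-16}$ share of preferences. Suppose the school has no commitment and grades fairly, meaning that students of the same kind get the same grade. It then gets at most about $4/5$ for over 99% of preferences, and about $1/2$ for over 28%. Yet if it may randomize the grades of a vanishing fraction of students, it can get about $16/17$ for almost all preferences.

### Related literature

We compare cheap talk (Crawford and Sobel 1982) with Bayesian persuasion (Kamenica and Gentzkow 2011). The closest paper is KL, from which we take the model and the measure on preferences. Lipnowski (2020) and Hancart (2025) give continuity conditions under which commitment has no value. Chakraborty and Harbaugh (2007) and Jackson and Sonnenschein (2007) relax incentive constraints by linking many decisions, whereas our Receiver makes one.

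That mixing can create credibility is known; see Lipnowski and Ravid (2020) for state-independent preferences. Meng (2026) studies announcements about the date of an event. In part of his parameter space, pure equilibria use boundedly many messages and randomization recovers a fixed fraction of the gain from commitment. Arieli, Babichenko, Jain, and Smorodinsky (2026) show that stochastic cheap-talk outcomes are generically inefficient. Ours are nonetheless nearly best for Sender among all feasible outcomes.

For random normal-form games, pure and mixed equilibria have been counted by Goldberg, Goldman, and Newman (1968) and McLennan and Berg (2005). Bárány, Vempala, and Vetta (2007) find equilibria with small supports using random convex hulls, and our arguments for many actions are in that spirit. They do not help when the action set is fixed. For that case we borrow two ideas. One is to create a large discrepancy by independently keeping or cutting many small caps of a convex set (Schmidt 1975; Dudley 1982). The other is to reserve a small structure that absorbs the final error (Rödl, Ruciński, and Szemerédi 2006). The new difficulty is that each cap, and almost every set from which caps are cut, must be a message that leaves Receiver exactly indifferent.

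## 2 Set-up and definitions

#### Preferences, priors, and shares

Sender (he) observes a state $\omega\in\Omega$, drawn from an interior prior $\mu_0$. Receiver (she) takes an action $a\in A$. Both sets are finite. An *environment* is a pair of utility functions $u_S,u_R:A\times\Omega\to[0,1]$. The *share* of a set of environments is its Lebesgue measure. Equivalently, it is the probability of the set when all payoffs are independent and uniform.

The prior is *$K$-balanced* if $1/K\le|\Omega|\,\mu_0(\omega)\le K$ for all $\omega$.

#### Cheap talk, persuasion, and value of commitment

There is a finite message set $M$ with $|M|>\max\{|\Omega|,|A|\}$. A profile consists of strategies $\sigma:\Omega\to\Delta M$ and $\rho:M\to\Delta A$. It is *S-BR* if Sender best responds, *R-BR* if Receiver does, and a *cheap-talk equilibrium* if both do.

Maximizing Sender's expected utility over all profiles gives his *ideal payoff*. Maximizing over R-BR profiles gives the *persuasion payoff*, and maximizing over equilibria gives the *cheap-talk payoff*. The *value of commitment* is the persuasion payoff minus the cheap-talk payoff. Following KL, we call an environment *felicitous* if the cheap-talk and ideal payoffs coincide.

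#### Partitional strategies

A profile is *partitional* if $\sigma$ is deterministic. The *partitional persuasion payoff* is Sender's maximum over partitional R-BR profiles. A profile *induces* the actions that it plays with positive probability.

## 3 Value of commitment in large environments

**Theorem 1.** *For every $K\ge1$ and $\varepsilon>0$ there is an $N$ with the following property. Suppose $|A|\ge16$, $|\Omega|\ge2$, $|A|+|\Omega|\ge N$, and the prior is $K$-balanced. Then, for at least a $1-\varepsilon$ share of environments, the cheap-talk payoff is within $\varepsilon$ of the ideal payoff, and so the value of commitment is at most $\varepsilon$.*

For fixed $A$, Proposition 1 in the Appendix gives more. Sender loses $O(|\Omega|^{-1/16})$ in *every* state, and he randomizes in a vanishing fraction of states. All proofs are in the Appendix; here we describe the ideas.

Fix $A$ and let there be $n$ states. Suppose Sender simply names his favorite action. Summed over the states in which he names $a$, Receiver's gain from complying is of order $\sqrt n$ and has a random sign. A committed Sender repairs the wrong signs by reassigning a few states. A cheap-talk Sender must *want* to reassign them. So we offer him lotteries that attract exactly the states we wish to move. Each lottery, however, requires Receiver to be indifferent, which creates new equations to solve.

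We use three kinds of message.

- *Pure messages* induce each action except one.
- *Hubs* induce lotteries close to the remaining action. Together with the pure messages, they guarantee Sender nearly his ideal payoff.
- *Valves* induce lotteries that attract only $|A|$ states, taken from one hub and one pure message.

Receiver is indifferent after a valve, so what it takes from the hub cancels what it takes from the pure message. Opening a valve thus transfers a little of Receiver's incentives from one to the other. Valves can be opened independently. If there are enough of them, we can make Receiver indifferent at every hub and obedient at every pure message.

Whether there are enough is a matter of dimension. We index the hubs by two nets of mesh $h$ on a $d$-dimensional sphere. A valve fits where a hub from each net and a pure message are all nearly optimal for Sender. Such a place has probability about $h^{2d+4}$, so we take $n\approx h^{-2d-4}$. Each hub then has about $h^{-d-4}$ states, an imbalance of about $h^{-(d+4)/2}$, and about $h^{-d}$ valves. The valves suffice when $d\ge5$. Two five-dimensional spheres need twelve coordinates, and three more let every hub border every pure message. Sixteen actions supply these fifteen payoff differences.

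When $|A|$ grows, a different mechanism operates. Receiver's best response becomes very sensitive to her belief, so varying a single mixing probability sweeps through many candidate equilibria. We show that one of the candidates succeeds.

## 4 Value of randomization in large environments

**Theorem 2.**

*(i) For any $A$, $\Omega$, prior, and $j\ge1$, the share of environments in which some partitional equilibrium induces at least $j$ actions is at most $\sum_{i\ge j}1/i!$.*

*(ii) Fix $A$, $K$, and $\varepsilon>0$, and let $|\Omega|\to\infty$ with $K$-balanced priors. For a share of environments tending to one, the partitional persuasion payoff is within $\varepsilon$ of the ideal payoff, and every partitional equilibrium that induces exactly $j$ actions gives Sender a payoff within $\varepsilon$ of $j/(j+1)$.*

The bound in (i) is below $0.72$ for $j=2$ and below $0.01$ for $j=5$. It comes from a count. There are at most $j^{|\Omega|}/j!$ partitions into $j$ cells, and Sender is content with each for only a $j^{-|\Omega|}$ share of his preferences.

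For fixed $|A|=k\ge16$, balanced priors, and many states, Theorems 1 and 2 give the following limiting payoffs.

| | Partitional | Unrestricted |
|---|---|---|
| Commitment | $k/(k+1)$ | $k/(k+1)$ |
| Cheap talk | at most $4/5$, for over 99% of environments | $k/(k+1)$ |

## 5 How often is the value of commitment zero, or nearly so?

With few actions, the share computed by KL also describes when commitment is worth little.

**Theorem 3.** *Let $|A|\in\{2,3\}$, and let priors be $K$-balanced for a fixed $K$. Then*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{|\Omega|\to\infty}\ \operatorname{share}(\text{value of commitment}\le\varepsilon)=\frac1{|A|^{|A|}}.$$

For $|A|\ge16$, the same limit is one. With three actions, Sender's preferences over lotteries lie on a circle, and equilibrium can only move the endpoints of arcs. Small moves rarely repair Receiver's incentives.

Our last result settles the question left open in Section 6 of KL.

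**Theorem 4.** *As $|A|\to\infty$, the share of environments in which commitment has zero value tends to zero, uniformly over all $\Omega$ with $|\Omega|\ge2$ and all interior priors.*

By KL, zero value requires an optimal partitional equilibrium. Such an equilibrium uses few actions. But many actions are optimal for Receiver at some belief over two given states, and Sender is likely to prefer one of them in both states.

Three comments on scope are in order. First, Lebesgue measure describes players whose interests are unrelated. Theorem 1 makes no claim about systematic conflict, such as a prosecutor who always wants a conviction. Second, like KL, we select Sender's preferred equilibrium. Ours are intricate and rely on exact knowledge of payoffs, so commitment may remain useful as a simpler route to the same payoff. Third, sixteen is what our construction requires, and we have no reason to think it is the true threshold.

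## A Appendix

### A.1 Notation and terminology

Write $k=|A|$, $n=|\Omega|$, and $w_\omega=n\mu_0(\omega)$. We treat shares as probabilities, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change from line to line and depend only on quantities held fixed. We write $x\asymp y$ if $cy\le x\le Cy$. The Euclidean norm is $|\cdot|$ and the $\ell^1$ norm is $\|\cdot\|$.

For $\nu\in[0,1]^\Omega$, an action is *optimal at $\nu$* if it maximizes $\sum_\omega w_\omega\nu_\omega u_R(a,\omega)$. R-BR requires that every action played after $m$ be optimal at $\sigma(m|\cdot)$. When we construct an equilibrium from a list of messages, Receiver treats all unlisted messages like the first listed one.

We use three results of KL, none of them for Theorem 1. The statements about individual environments hold outside a null set.

- **KL1** (their Lemma 1). Given any nonempty subset of $\Omega$, Receiver has a unique optimal action.
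- **KL2** (their Lemma 2 and Proposition 1). If commitment has zero value, some partitional equilibrium yields the persuasion payoff.
- **KL3** (their Theorem 3 and its proof). Let $\Omega_a$ be the set of states where $a$ is Sender's favorite. The environment is felicitous if and only if each $a$ is optimal at the indicator of $\Omega_a$. For fixed $k$, the share of felicitous environments tends to $k^{-k}$ as $n\to\infty$.

### A.2 Key Proposition

**Proposition 1.** *Fix $K$ and $k\ge16$. For all large $n$ and every $K$-balanced prior, with probability at least $1-\exp(-cn^{1/224})$ there is a cheap-talk equilibrium in which:*

*(i) in every state $\omega$, Sender's payoff is at least $\max_a u_S(a,\omega)-Cn^{-1/16}$;*

*(ii) at most $Cn^{0.67}$ messages are sent, and Sender randomizes in at most $Cn^{0.67}$ states.*

Throughout this subsection, $A=\{0,1,\dots,D\}$ with $D\ge15$, and $n$ is large. Set
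$$\eta=n^{-1/16},\qquad h=n^{-15/224},\qquad\text{so that}\qquad n\eta h^{14}=1,\qquad \eta/h=n^{1/224}.$$
An event is *overwhelming* if it fails with probability at most $\exp(-c\eta/h)$. We will intersect only polynomially many such events, with uniform constants.

#### A.2.1 Scores and types

Define $r_\omega\in\mathbb R^D$ by $r_{\omega,i}=w_\omega\,(u_R(i,\omega)-u_R(0,\omega))$. These vectors are bounded, have mean zero, and are independent of one another and of $u_S$. Their densities are at least $c$ on $[-\bar r,\bar r]^D$, where $\bar r=1/(4K)$.

The *score* of a message $m$ is $\sum_\omega\sigma(m|\omega)r_\omega$. If it is zero, every action is optimal after $m$. If its $i$th coordinate is positive and largest, action $i$ is optimal.

Next we choose coordinates for Sender's preferences. Write
$$\xi=(s,\zeta,\alpha,\beta,z)\in\mathbb R\times\mathbb R^2\times\mathbb R^6\times\mathbb R^6\times\mathbb R^{D-15}.$$
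For $i=1,\dots,D$, let $g_i=(\cos\frac{2\pi i}D,\sin\frac{2\pi i}D)$, let $g_i^\perp$ be a unit vector orthogonal to it, and put
$$\ell_i(\xi)=-s+g_i\cdot\zeta+\lambda_i\cdot(\alpha,\beta,z).$$
Here the $\lambda_i$ are the rows of a $D\times(D-3)$ matrix whose columns span the orthogonal complement of the constant, cosine, and sine vectors. The $\ell_i$ therefore form a basis of linear forms, and $\sum_i\ell_i=-Ds$.

We take $\gamma\in(0,1/8]$ and the scale of the $\lambda_i$ so small that the following holds whenever $|\alpha|,|\beta|,|z|\le2$ and $|s-1|\le\gamma$:

- **(P1)** If $|\ell_i|\le\gamma$ and $|g_i^\perp\cdot\zeta|\le\gamma$, then $|\zeta|\le2$ and $\ell_j\le-\gamma$ for all $j\ne i$.
- **(P2)** If $|\ell_1|,|\ell_2|\le\gamma$, then $|\zeta|\le2$ and $\ell_j\le-\gamma$ for all $j\ge3$.

This is possible by continuity. When $\gamma$ and the $\lambda_i$ are zero, the hypotheses place $\zeta$ at the midpoint of a side, or at a vertex, of the regular polygon $\{g_j\cdot\zeta\le1\ \forall j\}$.

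Choose $B$ so that every linear form $p=\sum_ip_i\ell_i$ of norm at most $2$ has all $|p_i|\le B/2$. Let the lottery $\bar q$ put probability $B\eta$ on each $i\ge1$ and the rest on $0$. Define the *type* $\xi_\omega$ by
$$\kappa\,\ell_i(\xi_\omega)=u_S(i,\omega)-u_S(\bar q,\omega),\qquad i=1,\dots,D.$$
The vector $(u_S(i,\omega)-u_S(0,\omega))_i$ has density at most $1$, and at least $1/2$ on $[-\frac14,\frac14]^D$. Hence, for a small constant $\kappa>0$, types are i.i.d. with $|\xi|\le C$, density at most $C$, and density at least $c$ on $[-3,3]^D$.

We measure Sender's payoffs relative to $\bar q$ and in units of $\kappa$, so action $i\ge1$ pays $\ell_i(\xi)$. For a form $p$ of norm at most $2$, let
$$q[p]=\bar q+\eta\sum_ip_i(\mathbf 1_i-\bar q),$$
where $\mathbf 1_i$ is the point mass on $i$. This is a fully mixed lottery. It puts probability $1-O(\eta)$ on action $0$ and pays $\eta\,p(\xi)$.

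Let $\mathcal N$ be a maximal $h$-separated subset of the unit sphere in $\mathbb R^6$, so $|\mathcal N|\asymp h^{-5}$. Given $v\in\mathcal N$, write $a=v\cdot\alpha$ and $\alpha^\perp=\alpha-av$. Then
$$a\ge\tfrac34,\ |\alpha^\perp|\le\tfrac h8\quad\Longrightarrow\quad \tilde v\cdot\alpha\le a-\tfrac{h^2}4\ \text{ for all }\tilde v\in\mathcal N\setminus\{v\}, \tag{1}$$
$$\max_{\tilde v\in\mathcal N}\tilde v\cdot\alpha-a\ \ge\ \frac{|\alpha^\perp|^2}{2|\xi|}-\frac{h^2|\xi|}2\qquad(\xi\neq0). \tag{2}$$
For (1), use $\tilde v\cdot\alpha-a\le-a|\tilde v-v|^2/2+|\tilde v-v||\alpha^\perp|$. For (2), the maximum is at least $|\alpha|(1-h^2/2)$, and $|\alpha^\perp|^2\le2|\alpha|(|\alpha|-a)$. The same statements hold for $\beta$.

#### A.2.2 Hubs

The *base menu* consists of a *pure message* for each action $1,\dots,D$ and two *hubs* for each $v\in\mathcal N$. We identify messages with the lotteries they induce. The $\alpha$-hub $v$ is $q[v\cdot\alpha+\psi]$, where $\psi$ is a linear form of norm $O(h^7)$ that depends on the hub. The $\beta$-hub $v$ is defined likewise.

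**Lemma 1.** *Fix $\varepsilon_0>0$. With overwhelming probability, there are hubs and a best response $\sigma^0$ to the base menu such that:*

*(i) Each hub has $D$ states of its own, its* anchors, *that split equally between it and a pure message. Anchors have $\min\{|\alpha|,|\beta|\}\le1/8$. By changing their splits, one can add to the hub's score any vector $x$ with $\|x\|\le\bar r/8$.*

*(ii) Under $\sigma^0$, scores have $\ell^1$ norm at most $\varepsilon_0h^{-5}$ at hubs and at most $\varepsilon_0h^{-10}$ at pure messages.*

*Proof.* Consider the $\alpha$-hub $v$; $\beta$-hubs are treated symmetrically. Put $y_i=\ell_i-\eta a$ and use the linear coordinates
$$Y=(y_1,y_2,a,s,\alpha^\perp/h,\beta,z),\qquad d\xi\asymp h^5\,dY,$$
where $\alpha^\perp$ is written in an orthonormal basis of $v^\perp$. Fix a basis $Y^1,\dots,Y^D$ within $\gamma/4$ of $(0,0,1,1,0,0,0)$, with $y_1=0>y_2$ at $Y^j$ for $j<D$ and $y_2=0>y_1$ at $Y^D$. Let $i(j)=1$ for $j<D$ and $i(D)=2$.

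The $j$th *window* is the set where $|Y-Y^j|\le\delta_1$ and $|y_{i(j)}|\le\eta h^8$. Take the constant $\delta_1\le\gamma/4$ so small that the other of $y_1,y_2$ stays below $-c$ in the window, and that any choice of one point per window gives a matrix with bounded inverse.

A window has probability $\asymp\eta h^{13}=1/(nh)$. By Chernoff's bound, with overwhelming probability every window contains at most $C/h$ states, and the $j$th contains a state with $\|r_\omega-\bar re_j/2\|\le\bar r/4$. Here $e_j$ is the $j$th unit vector. Take the first such state as the $j$th anchor.

Define $\psi$ by requiring $\eta\psi=y_{i(j)}$ at the $j$th anchor for each $j$. Its coefficients are $O(h^8)$ in the coordinates $Y$, hence $O(h^7)$ in the coordinates $\xi$. The $j$th anchor is now exactly indifferent between the hub and action $i(j)$. Throughout the $j$th window, all other base options are worse than these two, by (1), (P2), and $|\beta|\le1/8$.

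The matrix of the anchors' vectors $r_\omega$ is $(\bar r/2)(I+E)$, where $E$ has $\ell^1$ operator norm at most $1/2$. Its inverse has norm at most $4/\bar r$. Each split can move by $1/2$ in either direction, so (i) follows.

Assign the other states to best base options, breaking ties by a fixed rule. By (2), a state that uses the $\alpha$-hub $v$ has $|\alpha^\perp|\le Ch$. This fixed set has probability $O(h^5)$. So, with overwhelming probability, each hub is used by at most $Cnh^5$ states.

Condition on all types and on the $r_\omega$ of states in windows. This determines $\sigma^0$, and the remaining $r_\omega$ are still independent with mean zero. States in windows contribute $O(h^{-1})$ to a hub and $O(h^{-6})$ to a pure message. By Hoeffding's inequality, (ii) fails at a hub with probability at most $C\exp(-ch^{-10}/(nh^5))=C\exp(-c\eta/h)$. It fails at a pure message with probability at most $C\exp(-ch^{-20}/n)=C\exp(-c\eta/h^6)$. ∎

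#### A.2.3 Valves

A *site* is a triple $(v,v',i)\in\mathcal N^2\times\{1,\dots,D\}$. We describe how it can serve the $\alpha$-hub $v$. To serve the $\beta$-hub $v'$, exchange the roles of $(\alpha,v)$ and $(\beta,v')$.

Put $b=v'\cdot\beta$ and $\beta^\perp=\beta-bv'$. Use the linear coordinates
$$X=\Big(t_1,\ t_2,\ a,\ s,\ g_i^\perp\cdot\zeta,\ \frac{\alpha^\perp}h,\ \frac{\beta^\perp}h,\ z\Big),\qquad t_1=\frac{\ell_i-\eta a}{\eta h^2},\quad t_2=\frac{b-a}{h^2}.$$
Then $d\xi\asymp\eta h^{14}\,dX=dX/n$.

Say that a lottery has *relative payoff* $G$ if it pays $\eta a+\eta h^2G$. Action $i$ has relative payoff $t_1$. The $\alpha$-hub $v$ and the $\beta$-hub $v'$ have relative payoffs $0$ and $t_2$, up to $O(h^5)|\xi|$. Let
$$G_0(X)=\tfrac13(t_1+t_2)+2a-s.$$

**Lemma 2.** *There are constants $\delta_0,C_0>0$ such that every linear form $G$ in $X$ with $|G-G_0|\le\delta_0$ is the relative payoff of a fully mixed lottery. Moreover, for any choice of hubs, every nonzero type that weakly prefers this lottery to all base options lies in the cone*
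$$\mathcal K=\{\xi\ne0:\ |X|\le C_0|\xi|,\ \ a\ge|\xi|/C_0\}.$$

*Proof.* Take $\delta_0\le1/15$. Write $G=\pi_1t_1+\pi_2t_2+G'$, where $G'$ involves only the other coordinates, and set $\pi_0=1-\pi_1-\pi_2$. Each $\pi_j$ is at least $1/5$. The required payoff is
$$\pi_1\ell_i+\eta(\pi_0a+\pi_2b+h^2G').$$
As a form in $\xi$, $h^2G'$ has norm $O(h)$. So this is the payoff of $\pi_1\mathbf 1_i+(1-\pi_1)q[p]$ for some $p$ of norm at most $2$.

Now take a type that weakly prefers this lottery. By homogeneity, assume $|\xi|=1$. Let $Z=(|\alpha^\perp|+|\beta^\perp|)/h$, so that $|G'|\le C(1+Z)$. Comparison with action $i$ and the site's two hubs gives
$$G\ge\max\{0,t_1,t_2\}-o(1). \tag{3}$$
Since $\max\{0,t_1,t_2\}-\pi_1t_1-\pi_2t_2\ge\frac15\max\{|t_1|,|t_2|\}$, we obtain $|t_1|,|t_2|,|G|\le C(1+Z)$.

Comparison with the best hub of each kind gives, by (2),
$$G\ge\frac{|\alpha^\perp|^2}{2h^2}-1,\qquad G\ge t_2+\frac{|\beta^\perp|^2}{2h^2}-1.$$
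Thus $Z^2\le C(1+Z)$. It follows that $|X|\le C_1$, where $C_1$ does not depend on $\delta_0$.

The lottery therefore pays $O(\eta)$, so $\ell_j\le C\eta$ for all $j$. Since $\sum_j|\ell_j|\ge c$ and $Ds=-\sum_j\ell_j$, we have $s\ge c_1>0$, again independently of $\delta_0$. Finally, (3) implies $G\ge(t_1+t_2)/3-o(1)$, so $2a-s\ge-\delta_0C_1-o(1)$. Taking $\delta_0\le c_1/(3C_1)$ yields $a\ge c_1/4$. ∎

**Lemma 3.** *Fix $\delta_2>0$ and a finite set $\mathcal D$ of nonzero vectors with $\|d\|\le\bar r/4$. There is $c_2>0$ such that the following holds with overwhelming probability, for any hubs and $\sigma^0$ as in Lemma 1. For each hub, pure message $i$, and $d\in\mathcal D$, there are at least $c_2h^{-5}$* valves. *A valve is a fully mixed lottery together with $D+1$ states, such that:*

*(i) every other state strictly prefers its best base option to the lottery;*

*(ii) when the lottery is added to the menu, the $D+1$ states have a best response that gives it score zero, subtracts a vector $d'$ from the hub's score, adds $d'$ to the score of message $i$, and changes no other score, where $\|d'-d\|\le\delta_2$.*

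*The state sets of all valves are disjoint and contain no anchors.*

*Proof.* *Step 1: a pattern.* Write $X(t_1,t_2)=(t_1,t_2,1,1,0,\dots,0)$. Let $X^0=X(-1,-1)$ and $X^D=X(\frac32,0)$. Let $X^1,\dots,X^{D-1}$ be a basis of the hyperplane $\{G_0=0\}$ within $\gamma/4$ of its point $X(-\frac32,-\frac32)$. We have $G_0(X^0)=\frac13$ and $G_0(X^D)=\frac32=t_1(X^D)$. In particular, $X^1,\dots,X^D$ is a basis.

Given $d$, complete $r^D=-2d$ to a basis $r^1,\dots,r^D$, and let $r^0=-\frac12\sum_{j\ge1}r^j$. Choose the added vectors so small that all of these lie in the interior of $[-\bar r,\bar r]^D$.

Call a site *$d$-good* if its cone $\mathcal K$ contains exactly $D+1$ states $\omega_0,\dots,\omega_D$, and $(X(\xi_{\omega_j}),r_{\omega_j})$ is within $\delta_3$ of $(X^j,r^j)$ for each $j$. Here $\delta_3\le\gamma/4$ is a small constant. Enlarge $C_0$ so that the balls around the $X^j$ lie in $\mathcal K$. By (P1), their types lie in $[-3,3]^D$. For small $\delta_3$, a site is $d$-good for at most one $d$.

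*Step 2: a good site gives a valve.* By (1) and (P1), the unique best base option is the hub $v$ at $\omega_0,\dots,\omega_{D-1}$, and action $i$ at $\omega_D$. Let $G$ be the linear form that equals the relative payoff of that option at $\omega_1,\dots,\omega_D$. Then $|G-G_0|=O(\delta_3)+o(1)\le\delta_0$. Lemma 2 supplies the lottery and proves (i).

State $\omega_0$ strictly prefers the lottery to the base menu, and $\omega_1,\dots,\omega_D$ are indifferent. The equation
$$r_{\omega_0}+\sum_{j\ge1}\tau_jr_{\omega_j}=0$$
has a solution with $\tau_j=\frac12+O(\delta_3)$. Let $\omega_0$ send the new message for sure, and let $\omega_j$ send it with probability $\tau_j$. Its score is zero. Message $i$ gains $d'=-\tau_Dr_{\omega_D}=d+O(\delta_3)$, and the hub loses the same vector. This proves (ii).

A state in the pattern determines its site, because $v$, $v'$, and $i$ uniquely maximize $v\cdot\alpha$, $v'\cdot\beta$, and $\ell_i$. So different sites give disjoint state sets. These states have $|\alpha|,|\beta|>1/2$, so they are not anchors.

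*Step 3: counting.* On $\mathcal K$ we have $b\ge|\xi|/(2C_0)$, so $\beta/|\beta|$ is within $2C_0^2h$ of $v'$. Take a $5C_0^2h$-separated set $\mathcal N'\subset\mathcal N$ of size $\asymp h^{-5}$. For fixed $v$ and $i$, the cones with $v'\in\mathcal N'$ are disjoint.

Split $\mathcal N$ into two parts, each containing at least a third of $\mathcal N'$. Let a site serve its $\alpha$-hub if $v$ and $v'$ are in the same part, and its $\beta$-hub otherwise. Each pair of a hub and a pure message is then served by $L\asymp h^{-5}$ sites with disjoint cones. Each cone has probability $\asymp1/n$.

With probability $1-e^{-cL}$, the union of these $L$ cones contains $L'\asymp L$ states. Condition on which states they are. They remain independent. Each falls in a given cone with probability at most $C/L$, and in a given ball of the pattern with probability at least $c/L$. A given site is therefore $d$-good with probability at least
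$$\binom{L'}{D+1}\Big(\frac cL\Big)^{D+1}\Big(1-\frac CL\Big)^{L'}\ \ge\ c'>0.$$
Changing one state changes the number of $d$-good sites by at most two. By McDiarmid's inequality, there are at least $c'L/2$ of them with probability $1-e^{-cL}$. A union bound over hubs, $i$, and $d$ completes the proof. ∎

#### A.2.4 Proof of Proposition 1

Let $\varrho=\bar r/(8D)$, $\delta=1/(40D)$, and $d_i=\varrho\,(e_i-\frac1D\sum_je_j)$. Note that $\sum_id_i=0$. Apply Lemma 3 with $\delta_2=\delta\varrho$ and with $\mathcal D$ consisting of the $d_i$ and the $\pm\varrho e_j$. Let $J=\lfloor c_2h^{-5}\rfloor$, and let $N_0=2|\mathcal N|$ be the number of hubs. Apply Lemma 1 with $\varepsilon_0$ so small that initial scores have norm at most $J\delta\varrho$ at hubs and $N_0J\delta\varrho$ at pure messages.

Treat each hub in three stages.

1. For each $i$, open $J$ valves to message $i$ with vector $d_i$. Since the $d_i$ sum to zero, the hub's score now has norm at most $2DJ\delta\varrho$.
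2. While some coordinate $j$ of its score has absolute value at least $\varrho$, open a valve to message $1$ with the vector $\pm\varrho e_j$ of the same sign. Each step lowers the norm by at least $\varrho/2$. So at most $4DJ\delta=J/10$ steps occur, and enough valves are available.
3. The score now has norm at most $D\varrho=\bar r/8$. Use the anchors to make it zero.

All hubs and open valves end with score zero. The score of pure message $i$ differs from $N_0Jd_i$ in norm by at most
$$2N_0J\delta\varrho+N_0\frac J{10}\,2\varrho+O(N_0)\ \le\ \frac{N_0J\varrho}4.$$
The $i$th coordinate of $d_i$ is at least $\frac{14}{15}\varrho$ and the others are negative. So action $i$ is optimal after message $i$, and the profile is R-BR.

A state that belongs to an open valve uses only options that are best among that valve and the base menu. Every state strictly prefers its best base option to any valve to which it does not belong. All remaining states use best base options. So the profile is S-BR.

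In every state, Sender can obtain any action $i\ge1$, or action $0$ with probability $1-O(\eta)$. This gives (i). The numbers of messages and of randomizing states are $O(h^{-10})=O(n^{75/112})$. This gives (ii), and shows that $M$ is large enough. ∎

### A.3 Many actions and a fixed state space

**Lemma 4.** *Fix $j\ge2$ states $\omega_1,\dots,\omega_j$, a constant $C\ge1$, and an integer $T$. For large $k$ there are numbers $y_1,\dots,y_T\in(0,\frac12)$ such that, w.h.p. as $k\to\infty$, there are disjoint sets $A_1,\dots,A_T\subset A$ with the following property. Whenever $x_1/y_l,x_2,\dots,x_j\in[1/C,C]$, every maximizer of $\sum_ix_iu_R(a,\omega_i)$ lies in $A_l$.*

*Proof.* Take $y=k^{-t}$ with $0<t<1/(j-1)$, and let $\chi=(1+t)/j>t$. The deficit vectors $(1-u_R(a,\omega_i))_i$ are uniform on $[0,1]^j$. For small $\epsilon>0$, the box
$$Q=[0,k^{t-\chi+\epsilon}]\times[0,k^{-\chi+\epsilon}]^{j-1}$$
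has volume $k^{-1+j\epsilon}$, so w.h.p. it contains a deficit vector. For all admissible weights, every maximizer then has its deficit vector in $jC^2Q$. The part of $jC^2Q$ with first coordinate below $k^{t-\chi-j\epsilon}$ has volume $O(k^{-1-\epsilon})$, so w.h.p. it contains none. Hence all maximizers have first deficit $k^{t-\chi+o(1)}$. The exponent $t-\chi$ is strictly increasing in $t$, so any $T$ distinct values of $t$ will do. ∎

**Proposition 2.** *Fix $K$, $n\ge2$, and $\varepsilon\in(0,\frac12)$. As $k\to\infty$ with $K$-balanced priors, w.h.p. the cheap-talk payoff is at least $1-\varepsilon$.*

*Proof.* For $x\in(0,\frac12]$ and $y\in(0,1)$, consider two messages with
$$\sigma(m|\cdot)=(1-y)\,(x,1,0,\dots,0),\qquad\sigma(m'|\cdot)=(1-x(1-y),\ y,\ 1,\dots,1).$$
Along a line segment of vectors $\nu$, Receiver's maximal payoff is piecewise linear. If $T$ points of the segment have disjoint sets of optimal actions, there are at least $T$ pieces. Adjacent pieces then give $\lfloor T/2\rfloor$ disjoint pairs of actions, each jointly optimal somewhere on the segment.

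Fix $L$. By Lemma 4 for two states, w.h.p. there are $L$ disjoint *first pairs*, each jointly optimal after $m$ for some $x$, whatever $y$ is. Apply Lemma 4 again to all $n$ states, with $\omega_2$ in the distinguished role. For each of those $L$ values of $x$, it gives $3L$ disjoint *second pairs*, each jointly optimal after $m'$ for some $y$. Keep $L$ that avoid all first pairs. These choices depend only on $u_R$.

Now reveal $u_S$, and plot each action's payoffs in $(\omega_1,\omega_2)$. Call a first pair good if its points lie in the square $[1-\varepsilon,1]^2$, within $\varepsilon/10$ of the northwest and southeast corners respectively, and its payoffs in all other states are below $1/2$. Call a second pair good if its points lie similarly near the other two corners, and its payoffs in all other states exceed $1-\varepsilon$.

Disjoint pairs are good independently, each with probability at least some $p=p(\varepsilon,n)>0$. So with probability at least $1-2(1-p)^L$, some first pair and one of its second pairs are good. Their segments cross inside the square. Let Receiver mix after each message so as to reach the crossing point. Sender is then indifferent in $\omega_1$ and $\omega_2$, and prefers $m'$ elsewhere. This is an equilibrium that pays at least $1-\varepsilon$. Finally, let $L\to\infty$. ∎

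### A.4 Many actions and many states

In this subsection $k,n\to\infty$ at arbitrary relative rates, and priors are $K$-balanced.

Fix $\delta>0$. A *path* is a continuous curve $\nu(\tau)$ in $[0,1]^\Omega$, possibly constant, that runs from vertex to vertex along edges. We require that it flip each coordinate at most once and keep at least $\delta n$ coordinates equal to $1$. Two paths are *separated* if there is a set $E$ of at least $\delta n$ states on which one is identically $1$ and the other identically $0$.

**Lemma 5.** *Uniformly over separated deterministic paths $\nu,\nu'$, w.h.p. no action is optimal both somewhere on $\nu$ and somewhere on $\nu'$.*

*Proof.* Let $f_\theta(x)=\theta e^{\theta x}/(e^\theta-1)$ on $[0,1]$, with $f_0=1$, and let $H(\theta)=\int f_\theta\log f_\theta$. The function $\log f_\theta(x)$ is concave in $\theta$, and $f_\theta\le1+\theta$. Expansions at $0$ and $\infty$, with continuity in between, give for $\theta>0$
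$$H(\theta)\asymp\log(1+\theta^2)\asymp-\log\int\sqrt{f_\theta},\qquad\operatorname{Var}_{f_\theta}(\log f_\theta)\le CH(\theta). \tag{4}$$

Fix a small $\epsilon>0$, and then a large integer $T$. Cut each path into at most $T$ pieces that each flip at most $\lceil n/T\rceil$ coordinates. It suffices to treat one pair of pieces, which we again call $\nu$ and $\nu'$. Say $\nu=1$ on $E$.

Let $F$ be the set of coordinates on which $\nu$ is not identically zero. Choose $\theta$ so that $\sum_{\omega\in F}H(\theta w_\omega)=(1-\epsilon)\log k$. By (4), each term is $\asymp(\log k)/n$, with constants depending only on $\delta$ and $K$. In particular, $1+K\theta=k^{o(1)}$. For $x\in[0,1]^\Omega$, put
$$\Lambda_\tau(x)=\prod_\omega f_{\theta w_\omega\nu_\omega(\tau)}(x_\omega).$$
This is an increasing function of $\sum_\omega w_\omega\nu_\omega(\tau)x_\omega$.

*Optimal actions have large $\Lambda_\tau$.* Draw $x$ from the density $\Phi=\prod_{\omega\in F}f_{\theta w_\omega}(x_\omega)$. The logarithms of the factors are independent, with total variance $O(\log k)$. For large $T$, the mean of $\log\Lambda_\tau$ at each vertex of the piece is at least $(1-2\epsilon)\log k$. Apply Chebyshev's inequality to the fixed coordinates, and Kolmogorov's maximal inequality separately to the rising and falling ones. With $\Phi$-probability tending to one,
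$$\Phi\le k^{1-\epsilon/2}\qquad\text{and}\qquad\Lambda_\tau\ge k^{1-3\epsilon}\ \text{ at all vertices.}$$
By concavity, the second bound extends to all $\tau$. This set of $x$ has Lebesgue measure at least $\frac12k^{-1+\epsilon/2}$, so w.h.p. it contains $u_R(a,\cdot)$ for some $a$. Consequently, w.h.p. every action optimal at any $\nu(\tau)$ has $\Lambda_\tau\ge k^{1-3\epsilon}$. The same holds for the functions $\Lambda'_\tau$ built from $\nu'$.

*No action has both large.* Now let $x$ be uniform. Write $\sup_\tau\Lambda_\tau=\Lambda^E\Lambda^*$, where $\Lambda^E$ collects the factors in $E$, and write $\Lambda'^*=\sup_\tau\Lambda'_\tau$. Then $\Lambda^E$ is independent of $(\Lambda^*,\Lambda'^*)$. By (4), $\mathbb E\sqrt{\Lambda^E}\le k^{-c_0}$, where $c_0>0$ depends only on $\delta$ and $K$.

Bound the one fractional factor in $\Lambda^*$ by $1+K\theta$. What remains is at most a product of three independent terms. The first is the product over fixed coordinates, which has mean one. The others are the maximal partial products over rising coordinates and, in reverse order, over falling ones. Each is the maximum of a nonnegative mean-one martingale whose final value $\Pi$ has $\mathbb E\,\Pi\log\Pi\le\log k$. By Doob's $L\log L$ inequality, each has mean $O(\log k)$. Thus $\mathbb E\Lambda^*\le k^{o(1)}$, and likewise for $\Lambda'^*$.

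By the Markov and Cauchy–Schwarz inequalities, both suprema reach $k^{1-3\epsilon}$ with probability at most
$$k^{-1+3\epsilon}\ \mathbb E\sqrt{\Lambda^E}\ \big(\mathbb E\Lambda^*\ \mathbb E\Lambda'^*\big)^{1/2}\le k^{-1+3\epsilon-c_0+o(1)}.$$
Take $\epsilon<c_0/3$ and sum over the $k$ actions. ∎

**Proposition 3.** *Fix $K$ and an integer $m\ge2$. As $k,n\to\infty$ with $K$-balanced priors, w.h.p. the cheap-talk payoff is at least $1-2/m$.*

*Proof.* Let $\mathcal X$ be the set of tuples $x=(x_0,\dots,x_m)$ of distinct actions. Given $x$ and $t\in[\frac13,\frac23]$, let message $1$ induce $x_0$ with probability $t$ and $x_1$ otherwise. Let each message $j\ge2$ induce $x_j$.

As $t$ rises, each state changes its favorite message at most once, and almost surely at a time of its own. At each such time, hold $t$ fixed and move that state continuously. This gives a continuous family $\sigma_\tau$ of Sender best responses. Put $\nu^x_j(\tau)=\sigma_\tau(j|\cdot)$.

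Say that $y\in\mathcal X$ *fits* $x$ if, for some $\tau$, both $y_0$ and $y_1$ are optimal at $\nu_1^x(\tau)$ and $y_j$ is optimal at $\nu_j^x(\tau)$ for all $j\ge2$. If $x$ fits itself, we have an equilibrium. Its payoff is at least
$$V(x)=\sum_\omega\mu_0(\omega)\max_{j\ge2}u_S(x_j,\omega).$$

Any fixed nonempty open set of Sender payoff vectors, on boundedly many given actions, w.h.p. contains a fraction of the states bounded away from zero. We use this fact to verify the hypotheses of Lemma 5 for a small $\delta$, and then apply that lemma conditionally on $u_S$. Fix an integer $L$.

*Claim 1. For fixed $x$, w.h.p. $V(x)\ge1-2/m$ and at least $L$ tuples fit $x$.*

The first assertion is the law of large numbers, since $\mathbb EV(x)=1-1/m$. An open set of payoff vectors chooses message $j$ for all $t$, so the $\nu_j^x$ are pairwise separated paths. For $t\ne t'$, an open set chooses message $1$ at $t$ but not at $t'$. Applying Lemma 5 to the constant paths at $L+1$ fixed values of $t$, we find at least $L+1$ actions that are optimal somewhere on $\nu_1^x$.

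Among the actions optimal somewhere on $\nu_1^x$, join two if they are optimal at a common $\tau$. This graph is connected, because their sets of optimal times are closed and cover an interval. So it has at least $L$ edges. Complete each edge with actions optimal after the other messages at that $\tau$. By Lemma 5, the entries of the resulting tuple are distinct. This proves the claim.

*Claim 2. If $x$ and $x'$ have different sets of entries, then w.h.p. no tuple fitting $x$ shares an action with a tuple fitting $x'$.*

It suffices to show that $\nu_j^x$ and $\nu_{j'}^{x'}$ are separated for all $j,j'$. Take an action $a$ in $x'$ but not in $x$. Give payoff $0.55$ to the actions in message $j$ of $x$. Give $a$ payoff $0$ if it belongs to message $j'$ of $x'$, and payoff $1$ otherwise. Give $0.5$ to the remaining actions. All nearby payoff vectors always choose $j$ under $x$ and never choose $j'$ under $x'$. This proves the claim.

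Let $\mathcal Y(x)$ be a uniformly random set of $L$ tuples fitting $x$ if the event in Claim 1 holds, and empty otherwise. Make these selections independently across $x$. Let $N$ count the $x$ with $x\in\mathcal Y(x)$.

Relabeling the actions in $u_R$ alone preserves the distribution of the environment. So the joint law of the sets $\mathcal Y(x)$ is unchanged when one permutation of $A$ is applied to all their members. Hence $\mathbb EN=\mathbb E|\mathcal Y(x)|=L-o(1)$.

For the second moment, split $\mathcal X^2$ into its boundedly many orbits under permutations of $A$. By the same symmetry, an orbit $O$ contributes $\mathbb E|O\cap(\mathcal Y(x)\times\mathcal Y(x'))|$ to $\mathbb EN^2$, where $(x,x')$ is any member of $O$. The orbit of disjoint tuples contributes at most $L^2$. Each of the $(m+1)!$ orbits in which $x'$ rearranges $x$ contributes at most $L$. Every other orbit contributes $o(1)$, by Claim 2. Therefore
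$$\mathbb P(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac{L^2}{L^2+(m+1)!\,L}-o(1).$$
Let $L\to\infty$. ∎

### A.5 Proof of Theorem 1

If the theorem failed, there would be a sequence of counterexamples with $k+n\to\infty$. Along a subsequence, either $k$ is constant, or $n$ is constant, or both tend to infinity. Since the ideal payoff is at most $1$, these cases contradict Propositions 1, 2, and 3, respectively. ∎

### A.6 Proof of Theorem 2

(i) By KL1, Receiver does not mix on path in a partitional equilibrium. Merge the messages that induce the same action. The result is a *stable* partition: its cells have distinct optimal actions, and in each state Sender likes his own cell's action best among them.

Condition on $u_R$. A partition into $j$ cells with distinct optimal actions is stable with probability $j^{-n}$. There are at most $j^n/j!$ such partitions. So the expected number of stable partitions with $j$ cells is at most $1/j!$. Summing gives (i).

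(ii) A partitional equilibrium that induces the set $A'$ pays $\sum_\omega\mu_0(\omega)\max_{a\in A'}u_S(a,\omega)$. For each of the finitely many $A'$, this converges in probability to $|A'|/(|A'|+1)$.

For persuasion, fix $\lfloor\varepsilon n/K\rfloor$ states. Recommend Receiver's favorite action in those states and Sender's favorite elsewhere. This loses at most $\varepsilon$. For $a\ne a'$, the terms
$$w_\omega\,\mathbf 1\{a\text{ is recommended in }\omega\}\,(u_R(a,\omega)-u_R(a',\omega))$$
are bounded and independent. Their means are at least $c>0$ in the fixed states and zero elsewhere. So w.h.p. their sum is positive, and Receiver obeys. ∎

### A.7 Proof of Theorem 3

Commitment has zero value in felicitous environments, so KL3 gives the lower bound. For the upper bound, suppose the value of commitment is at most $\varepsilon$. By Theorem 2(ii), outside an event of vanishing probability, some equilibrium is within $2\varepsilon$ of the ideal payoff. We show that this is unlikely without felicity. Constants below do not depend on $\varepsilon$.

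Let $q(\omega)\in\Delta A$ be the equilibrium distribution of actions in state $\omega$. W.h.p., Sender's two best actions differ in payoff by less than $\sqrt\varepsilon$ in at most $C\sqrt\varepsilon\,n$ states. Hence, for each $a$,
$$\sum_\omega\big|q_a(\omega)-\mathbf 1\{\omega\in\Omega_a\}\big|\le C\sqrt\varepsilon\,n. \tag{5}$$

We claim there is an ordering of $\Omega$, depending only on $u_S$ and $a$, in which $\Omega_a$ and all the sets $I_t=\{q_a>t\}$ are intervals. For $k=2$, order the states by Sender's gain from $a$. For $k=3$, project $u_S(\cdot,\omega)$ onto the plane of vectors with zero sum. Order the states by the angle $\varphi\in(-\pi,\pi)$ that this projection makes with the projection of $\mathbf 1_a$. Then $\Omega_a=\{|\varphi|<\pi/3\}$. A state with $\varphi>0$ maximizes $q^\parallel\cot\varphi+q^\perp$ over the available lotteries, where $q^\parallel$ is an increasing affine function of $q_a$. Adding two states' incentive constraints shows that $q_a$ is nonincreasing on $\varphi>0$. Similarly, it is nondecreasing on $\varphi<0$. This proves the claim.

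Fix $a'\ne a$ and put $W(I)=n^{-1/2}\sum_{\omega\in I}w_\omega(u_R(a,\omega)-u_R(a',\omega))$. Let $l=\lceil\sqrt\varepsilon\,n\rceil$, and let $\Gamma$ be the maximum of $|W(I)|$ over intervals of at most $l$ states. Each such interval lies in one of $O(n/l)$ blocks of length at most $2l$. Conditionally on $u_S$, Doob's $L^4$ inequality on each block gives, for large $n$,
$$\mathbb E\Gamma^4\le C(n/l)(l/n)^2\le C\sqrt\varepsilon.$$

The symmetric difference $I_t\triangle\Omega_a$ consists of at most two intervals, so
$$|W(I_t)-W(\Omega_a)|\le\Gamma\,\big(2+|I_t\triangle\Omega_a|/l\big).$$
R-BR implies $\int_0^1W(I_t)\,dt\ge0$. Integrating and using (5), we get $W(\Omega_a)\ge-C\Gamma$.

If the environment is not felicitous, then $-C\Gamma\le W(\Omega_a)<0$ for some $a,a'$. For each pair, this has probability at most
$$\mathbb P(\Gamma>\varepsilon^{1/10})+\mathbb P\big(|W(\Omega_a)|\le C\varepsilon^{1/10}\big)\le C\varepsilon^{1/10}+o(1).$$
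The first term is bounded by Markov's inequality. The second is bounded by the Berry–Esseen theorem, since w.h.p. $|\Omega_a|\ge n/4$. Let $n\to\infty$ and then $\varepsilon\to0$, and apply KL3. ∎

### A.8 Proof of Theorem 4

Fix two states $\omega_1,\omega_2$. Let $A^*$ be the set of actions that are optimal for Receiver at some belief supported on them. The distribution of $|A^*|$ depends only on $k$. By Lemma 4, $|A^*|\to\infty$ in probability.

Suppose commitment has zero value. By KL2, some stable partition yields the persuasion payoff. Let $V_1,V_2$ be Sender's payoffs under it in the two states. No $a\in A^*$ can have $u_S(a,\omega_1)>V_1$ and $u_S(a,\omega_2)>V_2$. Otherwise, a committed Sender could use a new message with small probabilities in these states and induce $a$. By KL1, Receiver's responses to the old messages would not change, so he would gain strictly.

Condition on $u_R$ and on a given partition with $j$ cells being stable. The maximum of independent uniforms is independent of which one attains it. So $V_1$ and $V_2$ are independent, each distributed as the maximum of $j$ uniforms. Sender's payoffs from unused actions remain independent and uniform. Combining this with the count in Appendix A.6, for every $L$,
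$$\mathbb P(\text{zero value})\le\mathbb P(|A^*|<L)+\sum_{j\ge1}\frac1{j!}\ \mathbb E_j\Big[\big(1-(1-V_1)(1-V_2)\big)^{\max\{L-j,0\}}\Big],$$
where $\mathbb E_j$ refers to maxima of $j$ uniforms. The right side depends on neither $n$ nor the prior. Its first term vanishes as $k\to\infty$. The sum vanishes as $L\to\infty$, by dominated convergence. ∎
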